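# DIMENSION-FREE STABLE APPROXIMATIONS FOR HARMONIC MEAN ESTIMATORS IN LINEAR AND WELL-CONDITIONED LOG-CONCAVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Marginal likelihoods are often estimated by the harmonic mean of the likelihood over $n$ posterior draws. Wolpert and Schmidler (2012) showed that, in a fixed normal linear model with a vague prior, the reciprocal of this estimator has a stable limit of index $1<\alpha<2$. For independent draws we replace this limit by a finite-sample bound that is uniform over models. The approximating stable law has an explicit index $\alpha_n$ that depends on $n$.

In every normal linear model with known variance and a normal prior, the Kolmogorov error is at most $C/\log n$ as long as $\alpha_n$ is bounded away from two. The constant does not depend on the dimension, design, prior or data, and the order $1/\log n$ is optimal. For log-concave models with a locally well-conditioned likelihood and a weak prior, the same bound holds with an added term quadratic in the strength of the prior. There $\alpha_n$ has order $\{\log n/(p+\log n)\}^{1/2}$ in dimension $p$, and so can be far below one. For regular models of fixed dimension with $r\to\infty$ observations, $n\to\infty$ and $\log n=o(r)$, the limit is stable of index one and the estimator is asymptotically free of the prior.

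*Key words and phrases:* Alpha stable, harmonic mean, high dimension, log-concavity, marginal likelihood, rate of convergence.

## 1. Introduction

Bayesian comparison of models rests on the marginal likelihood $f(x)=\int f(x\mid\theta)\pi_0(\theta)\,d\theta$, where $\pi_0$ is the prior density. Given a positive likelihood and draws $\theta_1,\dots,\theta_n$ from the posterior $\pi$, the *harmonic mean estimator* (HME) $\hat f_n(x)$ of Newton and Raftery (1994) is determined by

$$\frac{f(x)}{\hat f_n(x)}=\bar Y_n=\frac1n\sum_{j=1}^nY_j,\qquad Y_j=\frac{f(x)}{f(x\mid\theta_j)}. \tag{1.1}$$

The estimator is consistent, but it tends to overestimate and responds little to the prior (Lartillot and Philippe (2006); Neal (2008)). Much later work modifies it to obtain finite variance (Raftery et al. (2007); McEwen et al. (2021); Metodiev et al. (2026)).

Wolpert and Schmidler (2012) described the distribution of the original estimator. For a normal linear model with design $X$, error variance $\sigma^2$ and prior covariance $\Sigma_0$, they found that $Y_j$ is attracted to a fully-skewed stable law of index

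$$\alpha_\infty=1+\sigma^2/\rho(X\Sigma_0X') \tag{1.2}$$

when this number is less than two. Here $\rho$ is the spectral radius. In that result the model is fixed, $n\to\infty$, and there is no bound on the approximation error.

They also argued from large-sample normal approximations that other models behave alike. This involves two limits, in $n$ and in the number $r$ of observations, and their order matters. For Poisson data with $\sum x_i>0$ and a $\mathsf{Ga}(a,b)$ prior, the normal approximation suggests the index $1+b/r$. Direct integration shows instead that $\mathrm EY_j^{1+t}<\infty$ for $t>0$ exactly when $t<\min(b/r,\,a/\sum x_i)$.

Later stable limit theory allows more general dependence between the draws (Mikosch and Wintenberger (2014); El Machkouri, Jakubowski and Volný (2018)), but still assumes a fixed, regularly varying law for the summands. Finite-sample results for importance sampling (Chatterjee and Diaconis (2018); Block and Shetty (2026)) give the sample size needed for accuracy, rather than the law of the error.

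The work closest to ours concerns sums of random exponentials (Bovier, Kurkova and Löwe (2002); Ben Arous, Bogachev and Molchanov (2005); Cranston and Molchanov (2005)). The idea of a stable index that depends on the number of summands, and can fall below one, comes from there. Those are limit theorems in which the exponent is a growing multiple of one random variable, or a sum of iid terms. A log likelihood under the posterior generally has neither form.

In this paper we bound the Kolmogorov distance $D_n$ between $\bar Y_n$ and an explicit stable law, for independent draws.

* For normal linear models with known variance and normal prior, $D_n\le C/\log n$ whenever the effective index $\alpha_n$ is at most $\alpha_0<2$, with $C$ depending on $\alpha_0$ alone (Theorem 1). Fixing the model and letting $n\to\infty$ recovers the stable limit of index (1.2).
* For log-concave models whose likelihood has local condition number $\kappa$, and whose prior has small relative strength $\eta$, we have $D_n\le C(1/\log n+\eta^2)$ with $C$ depending on $\kappa$ alone (Theorem 2). This covers logistic regression with a normal design and dimension up to a small multiple of $r$.
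* For regular models of fixed dimension $p$, with $r,n\to\infty$ and $\log n=o(r)$, the limit has index one. The HME is then asymptotic to the maximized likelihood times $\Gamma(p/2+1)(\log n)^{-p/2}$ (Theorem 3).

Section 2 defines the approximating law and proves a general approximation lemma. Section 3 treats the models. Section 4 shows that no choice of fully-skewed stable law improves the uniform rate $1/\log n$, and Section 5 discusses consequences and limitations.

## 2. Stable Laws

For $0<\alpha<2$ let $\nu_\alpha(dz)=\alpha z^{-\alpha-1}dz$ on $(0,\infty)$. Let $Z_\alpha$ be the fully-skewed stable variable with

$$\mathrm E\,e^{i\omega Z_\alpha}=\exp\int\{e^{i\omega z}-1-i\omega z\chi_\alpha(z)\}\,\nu_\alpha(dz), \tag{2.1}$$

where $\chi_\alpha(z)=1\{z\le1\}$ if $\alpha>1/4$ and $\chi_\alpha=0$ if $\alpha\le1/4$. The choice of $\chi_\alpha$ affects only the location.

Let $U(\theta)$ be $-\log f(x\mid\theta)$ plus any constant. Write $q$ for the posterior density of $U$, and $Q(u)=\pi(U>u)$. Define the level $u_n$ and the *effective index* $\alpha_n$ by

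$$Q(u_n)=1/n,\qquad \alpha_n=n\,q(u_n). \tag{2.2}$$

Thus $\alpha_n$ is the local Pareto index of $Y_j$ at its upper $1/n$ quantile $b_n$. Estimated tail indices are used as finite-sample diagnostics by Vehtari et al. (2024).

Put $W_j=Y_j/b_n=e^{U(\theta_j)-u_n}$ and

$$S_n=\sum_{j\le n}W_j,\qquad c_n=n\,\mathrm E[W_1\chi_{\alpha_n}(W_1)],\qquad D_n=d(S_n-c_n,\,Z_{\alpha_n}),$$

where $d$ is the supremum distance between distribution functions. Since $d$ is affine invariant, $D_n$ is also the distance from $\bar Y_n$ to the stable variable $b_n(c_n+Z_{\alpha_n})/n$.

Draws are independent unless stated otherwise, and $s=\log n$ throughout. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$, depend only on the parameters named in the result being proved.

### 2.1. Stable approximation for locally exponential tails

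The following lemma is uniform as the index tends to zero. This is what allows our bounds to be free of the dimension.

**Lemma 1.** *Given $C_0\ge1$ and $\alpha_0<2$, there are $\epsilon_0,C>0$ with the following property. Let $1/\log n\le\epsilon\le\epsilon_0$, $a>0$, $x_0=\epsilon^{-1/4}/a$ and $u=u_n$. Suppose that $q(u)>0$ and*

$$\Big|\frac{q(u+x)}{q(u)}e^{ax}-1\Big|\le C_0\epsilon(1+a^2x^2)\quad\text{for }|x|\le x_0, \tag{2.3}$$

$$Q(u+x_0)\le C_0\epsilon\,q(u)/a. \tag{2.4}$$

*Then $|\alpha_n/a-1|\le C\epsilon$. Suppose further that $\alpha_n\le\alpha_0$ and*

$$\mathrm E[e^{k(U-u)};\,U<u-x_0]\le C_0\,q(u)e^{-x_0/C_0}, \tag{2.5}$$

*where $k=1$ if $\alpha_n\le1/4$ and $k=2$ otherwise. Then $D_n\le C\epsilon$.*

**Proof.** Write $\alpha=\alpha_n$, $\chi=\chi_\alpha$ and $\nu=\nu_\alpha$. Integrating (2.3) over $[0,x_0]$ and using (2.4) gives $1/n=\{1+O(\epsilon)\}q(u)/a$. This is the first assertion. It follows that

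$$n\,q(u+x)=\alpha e^{-\alpha x}\{1+O(\epsilon(1+\alpha^2x^2))\},\qquad|x|\le x_0.$$

Let $\nu'$ equal $n$ times the law of $W_1$ on $J=[e^{-x_0},e^{x_0}]$, and equal $\nu$ elsewhere. For $\epsilon_0$ small,

$$\nu/2\le\nu'\le2\nu,\qquad|\nu'-\nu|(dz)\le C\epsilon(1+\alpha^2\log^2z)\,\nu(dz). \tag{2.6}$$

For $0\le t\le1$ define $Z^t$ by (2.1) with $(1-t)\nu+t\nu'$ in place of $\nu_\alpha$, and let $F_t$ be its distribution function.

*Comparison of $Z^1$ with $Z^0=Z_\alpha$.* The integral $\int(1-\cos z)\,\nu(dz)$ equals $\Gamma(1-\alpha)\cos(\pi\alpha/2)$, read as $\pi/2$ at $\alpha=1$. This is bounded away from zero on $(0,2)$, so $|\mathrm Ee^{i\omega Z^t}|\le e^{-c|\omega|^\alpha}$. Because $\nu'-\nu$ is a finite signed measure, we may differentiate its convolution exponential to get

$$\partial_tF_t(y)=\int\{F_t(y-z)-F_t(y)+z\chi(z)F_t'(y)\}\,(\nu'-\nu)(dz). \tag{2.7}$$

If $\alpha>1/4$, Fourier inversion bounds $F_t'$ and $|F_t''|$ by $C$. The integrand in (2.7) is then $O(\min(z^2,1))$, and (2.6) gives $|\partial_tF_t|\le C\epsilon$.

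If $\alpha\le1/4$, Esseen's concentration inequality (Petrov (1995, Chap. 1)) gives

$$\sup_y\{F_t(y)-F_t(y-z)\}\le Cz\int_0^{1/z}e^{-c\omega^\alpha}d\omega\le Cz\int_0^{1/z}\omega^{-2\alpha}d\omega\le Cz^{2\alpha}. \tag{2.8}$$

Substituting $v=\alpha\log z$ in (2.7), we obtain

$$|\partial_tF_t|\le C\epsilon\int_{\mathbb R}\min(e^{2v},1)(1+v^2)e^{-v}dv\le C\epsilon.$$

In both cases $d(Z^1,Z_\alpha)\le C\epsilon$.

*Comparison of $S_n-c_n$ with $Z^1$.* Divide the summands of $S_n$, and the jumps of $Z^1$, into those above, in and below $J$. Divide the centering terms in the same way.

By (2.4), the probability of any summand or jump above $J$ is at most $C\epsilon+e^{-\alpha x_0}\le C\epsilon$.

In $J$, the summands and the jumps have the same conditional law and the same centering. Their numbers are binomial and Poisson with common mean $\nu'(J)\le2e^{\alpha x_0}$. By the Poisson approximation of Le Cam (1960), these two parts can be made equal outside an event of probability $\nu'(J)^2/n$. This is at most $C\epsilon$, because $\alpha x_0\le2s^{1/4}$.

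The two parts below $J$ have $k$th absolute moments at most $Ce^{-x_0/C}$, by (2.5) and by direct integration of $\nu$. Here we use that both are centered when $k=2$.

Markov's inequality now gives a coupling with $\mathsf P[|S_n-c_n-Z^1|>z_0]\le C\epsilon$, where $z_0=e^{-cx_0}$ and $c$ is small. An interval of length $z_0$ has $Z^1$-probability at most $C\exp(-c\epsilon^{-1/4})\le C\epsilon$, by the density bound if $\alpha>1/4$ and by (2.8) otherwise. Hence $d(S_n-c_n,Z^1)\le C\epsilon$. ∎

## 3. Principal Examples

We begin with a model in which $\alpha_n$ can be computed, and then pass to three general classes.

### 3.1. Example 1: gamma

Let $U(\theta)=|\theta|^2/2$ on $\mathbb R^p$, with prior $\mathsf{No}(0,\eta^{-1}I)$. This is a normal linear model with $\alpha_\infty=1+\eta$, and $U\sim\mathsf{Ga}(p/2,1+\eta)$ under the posterior.

Let $p\to\infty$ with $2s/p\to t\in(0,\infty)$. For $z>1$, the $\mathsf{Ga}(p/2,1)$ tail at $pz/2$ is $\exp\{-(p/2)(z-1-\log z)+o(p)\}$, and the hazard rate there tends to $1-1/z$. Therefore

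$$\alpha_n\to(1+\eta)(1-1/z),\qquad\text{where }z>1\text{ solves }z-1-\log z=t. \tag{3.1}$$

As $t$ grows, this limit sweeps out the whole interval $(0,\alpha_\infty)$. It exceeds one only if $t>\eta^{-1}-\log(1+\eta^{-1})$. At this threshold $\log n$ is asymptotic to the Kullback–Leibler divergence of the prior from the posterior, in agreement with Chatterjee and Diaconis (2018).

For $p=100$ and $\eta=0.01$, formula (3.1) gives an index near $0.49$ at $n=10^6$. It reaches one only at about $n=10^{2071}$.

### 3.2. Example 2: linear models

**Theorem 1.** *For each $\alpha_0<2$ there is a constant $C$ such that the following holds. Consider any model $y\sim\mathsf{No}(X\theta,\sigma^2I)$ with known $\sigma^2$ and a normal prior of covariance $\Sigma_0$, where $X\Sigma_0X'\ne0$, and any data $y$. If $n\ge C$ and $\alpha_n\le\alpha_0$, then*

$$D_n\le C/\log n.$$

*For fixed model and data, $\alpha_n\to\alpha_\infty$ as $n\to\infty$.*

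The proof uses exponential tilting, as in saddlepoint approximation (Daniels (1954)). The tilted law need not be close to normal, so we use the following lemma in place of a local central limit theorem.

**Lemma 2.** *Let $T$ be a convex quadratic function of a normal vector, with $\mathrm ET=0$ and $\mathrm ET^2=1$. On $(-1/8,\infty)$, $T$ has a smooth density $\psi$ with $\psi,|\psi'|,|\psi''|\le C$ and $\psi(0)\ge c$, for absolute constants $c,C$.*

**Proof.** Write $T=\sum_i\{\lambda_i(z_i^2-1)/2+\gamma_iz_i\}$, with the $z_i$ independent standard normal and $\lambda_i\ge0$. Its cumulant generating function is

$$K(w)=\int\frac{w^2}{1-wt}\,\mu(dt),\qquad\mu(dt)=\sum_i\Big\{\frac t2\,1\{0<t<\lambda_i\}\,dt+\frac{\gamma_i^2}2\,\delta_{\lambda_i}(dt)\Big\}. \tag{3.2}$$

Since $\sum(\lambda_i^2/2+\gamma_i^2)=1$, the measure $\mu$ has mass $1/2$ and is carried by $[0,\sqrt2]$. For $w=Re^{i\phi}$ with $\pi/3\le|\phi|\le\pi/2$,

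$$\Re\frac{w^2}{1-wt}=\frac{R^2\cos2\phi-tR^3\cos\phi}{|1-wt|^2}\le-\frac{R^2\cos\phi}{1+tR}.$$

Hence $\Re\{K(w)-wx\}\le-cR\cos\phi$ for $R\ge1$ and $x>-1/8$.

Add an independent $\mathsf{No}(0,\delta)$ variable to $T$. The resulting factor $e^{\delta w^2/2}$ allows us to rotate the inversion contour from the imaginary axis to the two rays $\phi=\pm\pi/3$. Letting $\delta\to0$ gives

$$\psi(x)=\frac1{2\pi i}\int e^{K(w)-wx}\,dw$$

along these rays. The integrand is at most $Ce^{-c|w|}$ in modulus, which gives smoothness and the upper bounds.

By (3.2), $\mathrm ET^4=3+24\int t^2\mu(dt)\le27$. Hölder's inequality then gives $\mathrm ET_+=\mathrm ET_-\ge c$. By the Cauchy–Schwarz inequality, the distribution function $F$ of $T$ satisfies $c\le F(0)\le1-c$.

Marginals of log-concave functions are log-concave (Prékopa (1973)), so $F$ is log-concave. Thus $\psi(0)/F(0)\ge x^{-1}\log\{F(x)/F(0)\}$ for $x>0$. Since $F(x)\ge1-x^{-2}$, a large fixed $x$ gives $\psi(0)\ge c$. ∎

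**Proof of Theorem 1.** Under the posterior, $U=|y-X\theta|^2/2\sigma^2$ is a convex quadratic function of a standard normal vector. The largest eigenvalue of its Hessian in that vector is $1/\alpha_\infty$. So $\Lambda(\tau)=\log\mathrm Ee^{\tau U}$ is finite for $\tau<\alpha_\infty$, and $\Lambda'(\tau)\to\infty$ as $\tau\uparrow\alpha_\infty$. The representation (3.2) shows that $\Lambda''$ is nondecreasing.

We have just seen that $\mathsf P[U>\mathrm EU]\ge c$, so $u=u_n$ exceeds $\mathrm EU$ for $n\ge C$. Choose $\tau>0$ with $\Lambda'(\tau)=u$, and put $v^2=\Lambda''(\tau)$.

The posterior tilted by $e^{\tau U}$ is again normal, so Lemma 2 applies to $(U-u)/v$ under the tilted law. With $\psi$ the resulting density,

$$q(u+x)=v^{-1}e^{-I-\tau x}\psi(x/v),\qquad I=\tau u-\Lambda(\tau)=\int_0^\tau t\Lambda''(t)\,dt\le\frac{\tau^2v^2}2. \tag{3.3}$$

Since $\psi\ge c$ on a fixed neighborhood of zero, integration over $x>0$ gives $1/n\ge ce^{-\tau^2v^2/2}/(1+\tau v)$. Consequently $\tau^2v^2\ge s$ for $n\ge C$.

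We apply Lemma 1 with $\epsilon=1/s$ and

$$a=\tau-\frac{\psi'(0)}{v\psi(0)}=\tau\{1+O(s^{-1/2})\}.$$

Here $x_0/v\le2s^{-1/4}$. Taylor's theorem for $\log\psi$ bounds the left side of (2.3) by $Cx^2/v^2\le C\epsilon a^2x^2$. The bound on $\psi$ gives $Q(u+x_0)\le Cq(u)e^{-\tau x_0}/\tau$, and hence (2.4). Thus $\alpha_n=\tau\{1+O(s^{-1/2})\}$. For a fixed model $\tau\to\alpha_\infty$, which proves the last assertion.

If $\alpha_n\le\alpha_0$ and $n\ge C$, then $k-\tau\ge c$. Split the expectation in (2.5) at $U-u=-v/8$, and note that $e^{-I}\le Cvq(u)$. The expectation is at most

$$Cq(u)\{e^{-(k-\tau)x_0}+ve^{-(k-\tau)v/8}\}\le Cq(u)e^{-cx_0},$$

because $v\ge16x_0$. Lemma 1 completes the proof. ∎

### 3.3. Example 3: log-concave models

We now drop normality. Let $\theta\in\mathbb R^p$, $V=-\log\pi_0$ and $m=p+\log n$. Let $\hat\theta$ satisfy $\nabla U(\hat\theta)=0$, let $A$ be positive definite, and for $\kappa\ge1$ set

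$$B=\{\theta:(\theta-\hat\theta)'A(\theta-\hat\theta)\le100\kappa m\}.$$

We assume that $U$ and $V$ are twice continuously differentiable on $B$, and that on $B$

$$A\preceq\nabla^2U\preceq\kappa A,\qquad0\preceq\nabla^2V\preceq\eta A,\qquad\nabla V(\hat\theta)'A^{-1}\nabla V(\hat\theta)\le\eta p. \tag{3.4}$$

The number $\eta$ measures the information in the prior relative to that in the data. In this subsection $q,Q,u_n,\alpha_n,b_n,c_n$ are computed from the posterior conditioned on $B$. The draws themselves come from the full posterior.

**Theorem 2.** *There are $c,C>0$, depending only on $\kappa$, such that if (3.4) holds with $\eta\le c$, and $n\ge C$, then $\alpha_n\le3/2$,*

$$D_n\le C\Big(\frac1{\log n}+\eta^2\Big)+n\,\pi(B^c),\qquad\text{and}\qquad c\le\alpha_n\sqrt{\frac{p+\log n}{\log n}}\le C.$$

*If the posterior is log-concave on $\mathbb R^p$, then $n\,\pi(B^c)\le1/n$.*

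The proof first shows that $q$ is locally a mixture of exponential functions, one for each ray from $\hat\theta$. Log-concavity then forces their rates to be nearly equal.

**Proof.** Choose coordinates with $\hat\theta=0$ and $A=I$, and take $U(0)=0$. Along a ray $\{\rho\xi\}$ with $|\xi|=1$, let $U'$ and $V'$ denote derivatives in $\rho$. Within $B$,

$$\rho\le U'\le\kappa\rho,\qquad\rho^2/2\le U\le\kappa\rho^2/2,\qquad-\sqrt{\eta p}\le V'\le\sqrt{\eta p}+\eta\rho. \tag{3.5}$$

Let $R=(100\kappa m)^{1/2}$. If $U+V$ is convex everywhere, then $\log(\rho^{p-1}e^{-U-V})$ has slope at most $2p/R-R/2+\sqrt p\le-R/3$ for $\rho\ge R/2$. A radial shift by $R/2$ gives $\pi(B^c)\le e^{-R^2/6}\le n^{-2}$, which is the last assertion.

Conditioning all the draws on $B$ changes their joint law by at most $n\pi(B^c)$ in total variation. We condition on $B$ from now on.

*Step 1: polar coordinates.* Each ray leaves $B$ at a level of $U$ no smaller than $T=50\kappa m$. Let $\rho=\rho_\xi(u)$ solve $U(\rho\xi)=u$. The function $G(u)=\pi_0(B\cap\{U\le u\})$ has density $g(u)=\int g_\xi(u)\,d\xi$, where, until the ray leaves $B$,

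$$g_\xi(u)=\frac{\rho^{p-1}e^{-V}}{U'}=\frac{M_\xi(u)w_\xi(u)}u,\qquad M_\xi=\rho^pe^{-V},\qquad w_\xi=\frac u{\rho U'}\in\Big[\frac1{2\kappa},1\Big]. \tag{3.6}$$

Moreover $q(u)\propto e^{-u}g(u)$. Put $\zeta_\xi(u)=\partial_u\log M_\xi=(p/\rho-V')/U'$. From (3.5) and $\sqrt{\eta p}\le p/(2\rho)+\eta\rho/2$ we get

$$\frac p{4\kappa u}-2\eta\le\zeta_\xi(u)\le\frac{\kappa p}u+\eta. \tag{3.7}$$

*Step 2: the relevant levels.* Let $\Gamma_1\sim\mathsf{Ga}(p/(4\kappa),2)$ and $\Gamma_2\sim\mathsf{Ga}(\kappa p,1/2)$. By (3.7), the ratio of $e^{-u}M_\xi(u)/u$ to the density of $\Gamma_1$ increases, and its ratio to the density of $\Gamma_2$ decreases. Likelihood-ratio ordering on each ray, with the bounds on $w_\xi$, gives

$$\frac1{2\kappa}\mathsf P[u<\Gamma_1<T]\le Q(u)\le2\kappa\,\mathsf P[\Gamma_2>u]\le2\kappa\,2^{\kappa p}e^{-u/4}.$$

Define $u_-$ by $Q(u_-)=n^{-1/2}$, and let $c_1=1/(32\kappa)$. For $n\ge C$,

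$$c_1m\le u_-<u_n\le8\kappa m.$$

The upper bound is immediate. For the lower bound, if $p\ge s$ then $\mathsf P[c_1m<\Gamma_1<T]\ge1/2$ by Chebyshev's inequality. If $p<s$, this probability is at least $\mathsf P[\mathsf{Ga}(1/(4\kappa),2)>s/16]-1/n\ge n^{-1/4}$.

For $c_1m/2\le u\le16\kappa m$, both $\rho$ and $U'$ are of exact order $\sqrt m$, and $\partial_u\rho=1/U'$. Differentiation shows that $\partial_u\zeta_\xi$ and $\partial_u\log(\rho U')$ are $O(1/m)$. Hence, for $u\in[u_-,u_n]$ and $|x|\le c_1m/2$,

$$\frac{g(u+x)}{g(u)}=\mathrm E_u[e^{\zeta x}]\,\exp\Big\{O\Big(\frac{|x|+x^2}m\Big)\Big\}. \tag{3.8}$$

Here $\zeta=\zeta_\xi(u)$, and $\mathrm E_u$ averages over $\xi$ with density $g_\xi(u)/g(u)$.

*Step 3: concentration of the rates.* By Prékopa's theorem $G$ is log-concave, so $h=g/G$ is nonincreasing. With $h=h(u)$, for almost every $x\ge0$ and for all $x$ in the range of (3.8),

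$$g(u+x)\le g(u)e^{hx},\qquad G(u-x)\le g(u)e^{-hx}/h. \tag{3.9}$$

Taking $x=\sqrt m$ in (3.8) and in the first of these inequalities gives $\mathrm E_ue^{(\zeta-h)\sqrt m}\le C$. We distinguish two cases.

Case I: $h\sqrt m\ge1$. By (3.8),

$$G(u-\sqrt m)\ge cg(u)\,\mathrm E_u\int_{\sqrt m}^{2\sqrt m}e^{-\zeta x}dx\ge cg(u)\frac{e^{-h\sqrt m}}h\,\mathrm E_u[e^{(h-\zeta)\sqrt m};\zeta\le h].$$

Comparison with (3.9) yields $\mathrm E_ue^{|\zeta-h|\sqrt m}\le C$. In this case set $\Delta=m^{-1/2}$.

Case II: $h\sqrt m<1$. Then $\mathrm E_ue^{\zeta\sqrt m}\le C$, while $\zeta\ge-2\eta$ by (3.7). In this case set $\Delta=m^{-1/2}+\eta$.

Let $a(u)=1-\mathrm E_u\zeta$. In both cases $\mathrm E_ue^{|\zeta-h|/\Delta}\le C$. Jensen's inequality and Taylor's theorem therefore give

$$a(u)=1-h+O(\Delta),\qquad\mathrm E_ue^{\zeta x}=e^{(1-a(u))x}\{1+O(\Delta^2x^2)\}\quad\text{for }|x|\le1/\Delta. \tag{3.10}$$

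*Step 4: a lower bound on the index.* We claim that $a=a(u_n)\ge c\sqrt{s/m}$. If Case II holds at $u_n$, then $a\ge1/2$. Otherwise Case I holds throughout $[u_-,u_n]$, since $h$ is nonincreasing.

On the convex set $B$ we have $\nabla^2(U+V)\succeq I$, and $U$ is $C\sqrt m$-Lipschitz. Gaussian concentration for strongly log-concave measures (Ledoux (2001, Chap. 2)) says that $U$ exceeds its median by $y$ with probability at most $2e^{-cy^2/m}$. Therefore $u_n-u_-\le C\sqrt{sm}$.

Since $\int_{u_-}^{u_n}q/Q=s/2$, some $u\in[u_-,u_n]$ has $q(u)/Q(u)\ge c\sqrt{s/m}$. On the other hand, Jensen's inequality in (3.8) gives

$$Q(u)\ge cq(u)\int_0^{\sqrt m}e^{-a(u)x}dx\ge\frac{cq(u)}{a(u)_++m^{-1/2}}.$$

Thus $a(u)\ge c\sqrt{s/m}$ for $n\ge C$. By (3.10) and the monotonicity of $h$, we have $a\ge a(u)-Cm^{-1/2}$. The claim follows.

*Step 5: application of Lemma 1.* Take $u=u_n$ and $\epsilon=1/s+\eta^2$, which is as small as we wish by the choice of $c$ and $C$. In both cases $1/m\le\Delta^2\le C\epsilon a^2$. Hence $x_0\le1/\Delta$, and (3.8) and (3.10) give (2.3).

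Also $1-h\ge a/2$, so (3.9) gives $q(u+x)\le q(u)e^{-ax/2}$ for almost every $x\ge0$. This proves (2.4). It follows that $\alpha_n=a\{1+O(\epsilon)\}$. Since $a\le1+2\eta$, we have $\alpha_n\le3/2$.

If $\alpha_n\le1/4$, then $h\ge1/2$. The left side of (2.5) then equals $q(u)G(u-x_0)/g(u)$, which is at most $2q(u)e^{-x_0/2}$ by (3.9).

If $\alpha_n>1/4$, we use (3.6) and (3.7) to obtain

$$g(u-x)\le2\kappa g(u)e^{2\eta x}(1-x/u)^{1/(4\kappa)-1},\qquad0<x<u.$$

The left side of (2.5) is then at most

$$2\kappa q(u)\int_{x_0}^ue^{-(1-2\eta)x}(1-x/u)^{1/(4\kappa)-1}dx\le Cq(u)e^{-x_0/4},$$

as one sees by splitting the integral at $u/2$. Lemma 1 now gives the bound on $D_n$.

It remains to bound the index from above. Jensen's inequality in (3.8) gives $q(u-x)\ge cq(u)e^{ax/2}$ for $0\le x\le cam$. Integrating, and using $q(u)/a\ge1/(2n)$, we find $1\ge c(e^{ca^2m}-1)/n$. Hence $a^2\le Cs/m$. ∎

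#### 3.3.1. Logistic regression

Consider $r$ observations from a logistic regression with independent covariates $x_i\sim\mathsf{No}(0,I_p)$, true coefficient $|\theta_0|\le1$, and prior $\mathsf{No}(0,I_p)$. There are absolute constants $c,C$ such that, if $p\le cr$, then with probability at least $1-Ce^{-cr}$ over the data,

$$D_n\le C/\log n\qquad\text{for all }C\le n\le e^{cr}.$$

To verify (3.4) we use three standard estimates (Vershynin (2018, Chaps. 2, 4 and 8)), each of which holds with that probability.

First, $\sum x_ix_i'\preceq4rI$, so $\nabla^2U\preceq rI$.

Second, consider the sets $\{x:|x'\theta|\le6,\ |x'\xi|\ge1/2\}$ with $|\theta|\le3$ and $|\xi|=1$. They have normal probability above $1/2$ and form a class of VC dimension $O(p)$. Each therefore contains at least $r/4$ of the $x_i$. This gives $\nabla^2U\succeq c_0rI$ on $\{|\theta|\le3\}$, for an absolute $c_0>0$.

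Third, $\nabla U(\theta_0)$ is a sum of independent centered sub-Gaussian vectors, and has norm at most $c_0r/4$. Together with the second estimate, this gives $|\hat\theta-\theta_0|\le1$.

Take $A=c_0rI$, $\kappa=1/c_0$ and $\eta=4/(c_0r)$. For small $c$ the ball $B$ has Euclidean radius at most one, so (3.4) holds. The posterior is log-concave and $\eta^2\le C/\log n$, so Theorem 2 gives the claim.

### 3.4. Example 4: regular models with large samples

Now fix $p$, and consider a sequence of data sets $x$ of size $r\to\infty$. We no longer assume log-concavity of the prior or the likelihood. Let $\hat\theta$ maximize the likelihood, and take $U(\hat\theta)=0$. We impose conditions of the kind used for Laplace approximation.

1. The maximizer $\hat\theta$ tends to an interior point $\theta_0$, where the fixed, proper prior density is continuous and positive.
2. Near $\theta_0$, $U$ is twice continuously differentiable and $r^{-1}\nabla^2U$ converges uniformly to a matrix function $H$, with $H(\theta_0)$ positive definite.
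3. For each $\delta>0$, $\liminf_r r^{-1}\inf_{|\theta-\theta_0|>\delta}U(\theta)>0$.

**Theorem 3.** *Assume conditions 1–3, and let $n=n_r\to\infty$ with $\log n=o(r)$. Put $G(u)=\pi_0(U\le u)$. Then $\alpha_n\to1$, $D_n\to0$, and*

$$\frac{2\log n}p\Big(\frac{\bar Y_n}{G(u_n)}-1\Big)\Rightarrow Z_1, \tag{3.11}$$

$$\hat f_n(x)=f(x\mid\hat\theta)\,\frac{\Gamma(p/2+1)}{(\log n)^{p/2}}\,\{1+o_P(1)\}. \tag{3.12}$$

*Relation (3.12) also holds for dependent draws, each with law $\pi$, provided that $\mathsf{var}\{\sum_{j\le n}\varphi(\theta_j)\}\le nN_r\,\mathsf{var}_\pi(\varphi)$ for all $\varphi\in L^2(\pi)$, where $\log N_r=o(\log n)$.*

The last condition holds for a stationary reversible Markov chain with spectral gap $n^{-o(1)}$. The gamma approximation to the law of $U$ used below also underlies the estimators of Raftery et al. (2007). Here it is needed with small relative error far into the tail.

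**Proof.** Choose $T=o(r)$ with $T/(\log n+\log r)\to\infty$. By condition 3, the set $\{U\le T\}$ shrinks to $\theta_0$. In coordinates for which $rH(\theta_0)$ is the identity, on that set $\rho\sim\sqrt{2u}$ and $U'\sim\rho$, uniformly. The polar formula (3.6) gives, uniformly in $0<u\le T$,

$$g(u)=\{1+o(1)\}\frac{\gamma_ru^{p/2-1}}{\Gamma(p/2)},\qquad\gamma_r=\pi_0(\theta_0)(2\pi/r)^{p/2}\det H(\theta_0)^{-1/2}.$$

The set $\{U>T\}$ contributes at most $e^{-T}=o(\gamma_rn^{-2})$ to $\int e^{-U}\pi_0$. Hence $f(x)\sim\gamma_rf(x\mid\hat\theta)$ and $Q(T)=o(n^{-2})$. On $(0,T]$, $q$ is the $\mathsf{Ga}(p/2,1)$ density up to a uniform relative error $\epsilon_r\to0$.

It follows that $u_n\sim s$ and $q(u_n)\sim1/n$. Moreover

$$\frac{q(u_n+y)}{q(u_n)}=e^{-y}(1+y/u_n)^{p/2-1}\{1+O(\epsilon_r)\},\qquad-u_n<y\le T-u_n.$$

This formula and its integrals give (2.3)–(2.5) with $a=1$ and $\epsilon=\epsilon_r+1/s$. So $\alpha_n\to1$, $D_n\to0$ and $S_n-c_n\Rightarrow Z_1$.

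Since $Y_j$ is the ratio of prior to posterior density at $\theta_j$, we have $b_nc_n/n=G(u_n)$ and $b_nq(u_n)=g(u_n)$. Therefore

$$\bar Y_n=G(u_n)+\alpha_n^{-1}g(u_n)(S_n-c_n).$$

Now $g(u_n)/G(u_n)\sim p/(2s)$ and $G(u_n)\sim G(s)\sim\gamma_rs^{p/2}/\Gamma(p/2+1)$. These relations give (3.11) and (3.12).

For dependent draws, fix $0<\delta<1/2$. By a union bound, with probability tending to one no draw has $U>(1+\delta)s$. The draws with $(1-\delta)s<U\le(1+\delta)s$ contribute to $\bar Y_n$ a nonnegative amount with mean at most $C\delta G(s)$, for large $r$.

The draws with $U\le(1-\delta)s$ have $Y_j\le2\gamma_rn^{1-\delta}$. Their contribution has mean $G((1-\delta)s)$ and variance at most $2N_r\gamma_rn^{-\delta}G(s)=o(G(s)^2)$. Letting $r\to\infty$ and then $\delta\to0$ shows that $\bar Y_n/G(s)\to1$ in probability, which is (3.12). ∎

## 4. Sharpness of the Rate

A different choice of index, scale or location cannot improve the uniform rate.

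**Theorem 4.** *There is an absolute $c>0$ such that, for every $n\ge1/c$, every $\eta>0$ and all sufficiently large $p$, the model of Section 3.1 satisfies $d(\bar Y_n,R)\ge c/\log n$ for every stable variable $R$ that is fully skewed to the right.*

With $\eta=1/\log n$ and $n$ large, this model meets the hypotheses of both Theorems 1 and 2.

**Proof.** Fix $n$ and let $p\to\infty$. By affine invariance we may replace $\bar Y_n$ by $S=\sum_je^{U(\theta_j)}$. The standard deviation $v_p$ of $U$ tends to infinity, and $0\le\log S-\max_jU(\theta_j)\le\log n$. By the central limit theorem, the distribution function of $(\log S-\mathrm EU)/v_p$ converges uniformly to $\Phi^n$.

Suppose that $d(S,R_p)\le d_0<1/10$ along a sequence $p\to\infty$, with $R_p$ stable and fully skewed to the right. The quartiles $r_1<r_2<r_3$ of $R_p$ are then positive, and $r_3/r_2\to\infty$. So $(r_3-r_2)/(r_2-r_1)\to\infty$. This ratio depends only on the index, and is continuous on $(0,2]$ by the continuity of the (M) parametrization of Zolotarev (1986). The index must therefore tend to zero.

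Write $R_p=\delta_p+R_p'$, with $R_p'$ positive and strictly stable. As $\alpha\to0$, $\alpha\log Z_\alpha$ converges to the Gumbel law (Cressie (1975)). Thus $\log R_p'$ is within distance $o(1)$ of a Gumbel variable whose scale tends to infinity. In particular, both $R_p'$ and $S$ assign probability $o(1)$ to $[y,2y]$, uniformly in $y>0$.

If $\delta_p\le0$, then $\mathsf P[R_p'\le|\delta_p|]=\mathsf P[R_p\le0]\le d_0$. If $\delta_p>0$, the same probability equals $\mathsf P[\delta_p\le R_p\le2\delta_p]\le2d_0+o(1)$. Considering $y\le|\delta_p|$ and $y>|\delta_p|$ separately, we get

$$d(R_p,R_p')=\sup_y\mathsf P[y<R_p'\le y+|\delta_p|]\le2d_0+o(1).$$

Hence $\Phi^n$ is within distance $3d_0$ of the Gumbel location-scale family.

That distance is at least $c/\log n$, as in Hall (1979). To see this, note that $-\log(-\log F)$ is affine for a Gumbel law $F$. For $F=\Phi^n$ its second derivative does not depend on $n$ and tends to one at infinity. Let $n\{1-\Phi(y_n)\}=1$. The second difference at the points $y_n$ and $y_n\pm1/y_n$ is then asymptotic to $1/(2\log n)$. At these three points $\Phi^n$ is bounded away from zero and one, so any Gumbel law differs from $\Phi^n$ by at least $c/\log n$ at one of them. Thus $d_0\ge c/\log n$. ∎

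## 5. Discussion

The stable description of the HME given by Wolpert and Schmidler (2012) extends to finite $n$, uniformly over the models of Theorems 1 and 2, once the index is allowed to depend on $n$. In the linear model their index is the limit of $\alpha_n$, but that limit can be approached extremely slowly.

Under (3.4), with a weak prior and $p$ much larger than $\log n$, the index has order $\sqrt{\log n/p}$. The approximating law then has no mean. This is an obstacle to the accelerated estimator they explored, which recovers the marginal likelihood from the mean of a fitted stable law.

Theorem 3 gives a precise form to the observed insensitivity of the HME to the prior. The true log marginal likelihood falls short of the maximized log likelihood by $(p/2)\log r+O(1)$. In the regime of that theorem, the log HME falls short by $(p/2)\log\log n-\log\Gamma(p/2+1)+o_P(1)$. Its penalty for complexity is therefore set by the length of the simulation, and involves neither the prior nor the amount of data.

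Some restrictions remain. Apart from (3.12), our results concern independent draws. We have not evaluated the constants numerically, and the constant in Theorem 1 is not controlled as $\alpha_0\uparrow2$. The term $\eta^2$ in Theorem 2 is dominated by $1/\log n$ whenever $n\le\exp(\eta^{-2})$, but it does not vanish for a fixed model, and we do not claim that it is optimal.
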